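# Sensitivity Analysis of Variational Inequalities over Typical Convex Bodies

Claude

*Autonomous unpublished manuscript*

Derivatives of solutions of variational inequalities over second order regular sets satisfy a linearized system containing a curvature (sigma) term, which is built from inner second order tangent sets. We ask whether second order regularity can be dropped if a null set of parameters is discarded. For strongly monotone $C^1$ problems with tilt perturbations, this is possible for all closed convex sets in dimension $n\le 2$. We show that it is impossible for most convex bodies, in the sense of Baire category, in every dimension $n\ge3$. For the metric projection onto such a body, the volume of the set where the system gives a wrong derivative is the sum of the middle terms of the Steiner polynomial. We also determine the size of the defect. Let $n\ge 3$ and let $\omega\ge1$ be nonincreasing. The first order prediction of the solution, with step $t$, is feasible up to $O(t^2\omega(t))$ for every closed convex set and almost every parameter if and only if $\int_0^1 dt/(t\omega(t))<\infty$.

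*Key words:* variational inequalities; sensitivity analysis; sigma term; second order tangent sets; metric projection; Baire category

*MSC2020 subject classification:* Primary: 90C31; secondary: 49J53, 52A20

## 1. Introduction

We consider variational inequalities with tilt perturbations,

$$F(x)+u\in N_K(x),\qquad u\in\mathbb R^n. \tag{1.1}$$

Throughout, $K\subset\mathbb R^n$ is nonempty, closed and convex, $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and $-F$ is strongly monotone. Then (1.1) has a unique solution $\bar x(u)$ (Facchinei and Pang [6, §2.3]). It is Lipschitz continuous in $u$, and hence differentiable almost everywhere. For $F(x)=-x$ it is the metric projection $P_K(u)$.

The standard description of the derivative uses the (inner) second order tangent sets

$$T_K^2(x,h):=\{z:\ \operatorname{dist}(x+th+\tfrac12t^2z,K)=o(t^2),\ t\downarrow0\}. \tag{1.2}$$

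For $y\in N_K(x)$ the *sigma term* is

$$\phi(h):=\begin{cases}-\sigma(y,T_K^2(x,h)),& h\in T_K(x),\ \langle y,h\rangle=0,\\ +\infty,&\text{otherwise},\end{cases} \tag{1.3}$$

where $\sigma(\cdot,S)$ is the support function of $S$ and $\sigma(\cdot,\varnothing)=-\infty$. Let $x=\bar x(u)$ and $y=F(x)+u$. Shapiro [16, Theorem 4.2] proved that if $K$ is second order regular at $x$, then every contingent derivative $d$ of $\bar x$ in a direction $p$ satisfies

$$0\in-2(\nabla F(x)d+p)+\partial\phi(d). \tag{1.4}$$

For metric projections this goes back to Bonnans, Cominetti and Shapiro [2].

The assumption on $K$ has since been weakened. Mohammadi, Mordukhovich and Sarabi [9] compute derivatives of normal cone mappings under parabolic regularity and parabolic derivability. At an individual point some assumption is needed, since $P_K$ need not be directionally differentiable (Kruskal [8], Shapiro [15]). Results that disregard null sets, however, are positive. Alexandrov's theorem gives a second order expansion of a convex surface at almost all of its points. Singular sets of convex functions are $C^2$-rectifiable (Alberti [1]; see also Santilli [12]). Generic semialgebraic problems are governed by smooth active manifolds (Drusvyatskiy, Ioffe and Lewis [5]).

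One may therefore expect (1.4) to give the derivative for every $K$ and almost every $u$. Empty second order tangent sets are not in themselves an obstacle. They give $\phi(h)=+\infty$, which is the right value in a direction of infinite curvature.

We show that this expectation is correct exactly when $n\le2$. For $n\ge3$ and most convex bodies there is a set of parameters of positive measure on which $T_K^2(x,h)$ is empty for every nonzero direction $h$ in which the solution actually moves. There (1.4) predicts $D\bar x(u)=0$, while the true derivative has rank between $1$ and $n-2$ (Theorem 6.1).

We also find how large the defect can be. Under second order regularity the prediction $\bar x(u)+tD\bar x(u)p$ lies within $O(t^2)$ of $K$. Without it, the bounds that hold almost everywhere are characterized by an integral test (Theorem 6.2). In particular, $o(t^2\log^{1+\varepsilon}(1/t))$ always holds, whereas $O(t^2\log(1/t))$ fails for most convex bodies when $n\ge3$.

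The closest results on typical convex bodies that we know are the following. The curvature vanishes at almost all boundary points (Zamfirescu [18]), it does not exist on a residual set of boundary points (Zamfirescu [19]), and it is infinite for almost all normal directions (Schneider [14]). The first and third statements concern the ranks $n-1$ and $0$, where (1.4) is correct. The second gives no information about measure. Our results concern the intermediate ranks.

Section 2 collects facts about derivatives of metric projections. Section 3 proves an upper estimate valid for all closed convex sets. Section 4 contains the main construction, which is transferred to typical bodies in §5. In §6 we return to (1.1).

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(a,\rho)$ for a closed ball, $|S|$ for Lebesgue measure, and $I_S$ for the indicator function. Convergence $K_\nu\to K$ of closed convex sets is in the Painlevé–Kuratowski sense. It is equivalent to uniform convergence $P_{K_\nu}\to P_K$ on bounded sets, and it implies that each compact subset of $\operatorname{int}K$ eventually lies in $K_\nu$ (Rockafellar and Wets [11, Chapter 4]). The convex bodies (compact convex sets with nonempty interior), with the Hausdorff metric, form a Baire space $\mathcal K$. A property holds for *most* convex bodies if it holds on a dense $G_\delta$ subset of $\mathcal K$. We use the Steiner formula (Schneider [13, §4.2])

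$$|\{w:\ 0<\operatorname{dist}(w,K)\le\rho\}|=\sum_{r=0}^{n-1}\kappa_{n-r}V_r(K)\rho^{n-r},\qquad K\in\mathcal K. \tag{1.5}$$

Here $\kappa_i$ is the volume of the unit ball of $\mathbb R^i$, and $V_r(K)>0$ are the intrinsic volumes.

## 2. Preliminary results

The arguments of this section are variants of known ones. The nonexpansive mapping $P_K$ is the gradient of the convex function

$$\Psi(w):=\max_{x\in K}\{\langle w,x\rangle-\tfrac12\|x\|^2\}.$$

Hence $H_K(w):=DP_K(w)$ exists almost everywhere, is symmetric, and satisfies $0\preceq H_K(w)\preceq I$. We denote its range by $L_K(w)$ and its rank by $r_K(w)$. Put

$$\Delta(v,w):=\Psi(v)-\Psi(w)-\langle P_K(w),v-w\rangle\ge0.$$

With $x:=P_K(w)$ and $y:=w-x$, the definition of $\Psi$ gives

$$\Delta(w+v,w)\ge\langle v+y,x'-x\rangle-\tfrac12\|x'-x\|^2\quad\text{for all }x'\in K, \tag{2.1}$$

$$\Delta(w,v)=\tfrac12\|P_K(v)-x\|^2-\langle y,P_K(v)-x\rangle. \tag{2.2}$$

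Suppose that $H=H_K(w)$ exists. Then $\Delta(w+v,w)$ and $\Delta(w,w+v)$ both equal $\frac12\langle v,Hv\rangle+o(\|v\|^2)$. The subspace $L_K(w)$ lies in $T_K(x)$, and so is orthogonal to $y$. Define

$$\chi(h):=\sup_{d}\{2\langle h,d\rangle-\langle d,Hd\rangle\}-\|h\|^2 .$$

Thus $\chi(Hd)=\langle d,Hd\rangle-\|Hd\|^2$, $\chi=+\infty$ outside $L_K(w)$, and

$$\tfrac12\partial\chi(h)=\{d-h:\ Hd=h\}. \tag{2.3}$$

We will see in §6 that $\chi$ is the correct curvature term for (1.4).

**Proposition 2.1.** *Let $P_K$ be differentiable at $w\notin K$, and let $\phi$ be the sigma term at $(x,y)$. Then $\phi\ge\chi$. If $r_K(w)\in\{0,n-1\}$, then $\phi=\chi$.*

*Proof.* Let $\langle y,h\rangle=0$ and $z\in T_K^2(x,h)$. Apply (2.1) with $v=td$ and $x'=x+th+\frac12t^2z+o(t^2)$. Letting $t\downarrow0$ gives

$$-\langle y,z\rangle\ge2\langle h,d\rangle-\langle d,Hd\rangle-\|h\|^2.$$

Hence $\phi\ge\chi$. Since $\phi(0)=0$, equality holds if $H=0$.

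Now let $L:=L_K(w)=y^\perp$, and let $\Pi$ be the orthogonal projection onto $L$. Take $h=Hd$ with $d\in L$. The continuous mappings $g_t(v):=t^{-1}\Pi(P_K(w+tv)-x)$, $v\in L$, converge uniformly on bounded sets to the invertible mapping $H|_L$. Brouwer's theorem, applied to $v\mapsto v-(H|_L)^{-1}(g_t(v)-h)$, yields $d_t\to d$ with $g_t(d_t)=h$. Thus $P_K(w+td_t)=x+th+\lambda_ty$ with $\lambda_t=o(t)$. By (2.2),

$$\lambda_t\|y\|^2=-\tfrac12t^2\chi(h)+o(t^2).$$

Therefore $-\chi(h)y/\|y\|^2\in T_K^2(x,h)$, and $\phi(h)\le\chi(h)$. □

The next lemma is an instance of the principle that weak convergence to an extreme point is strong (Visintin [17]). Its combination with Baire's theorem is familiar from differential inclusions (see Kirchheim [7]).

**Lemma 2.1.** *Let $K_\nu\to K$ and let $W$ be bounded and measurable. Then $H_{K_\nu}\to H_K$ weakly in $L^2(W)$. The convergence is strong if $H_K(w)$ is an orthogonal projection for almost every $w\in W$.*

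*Proof.* The matrices $H_\nu:=H_{K_\nu}$ are bounded and converge to $H:=H_K$ as distributions. This gives weak convergence. If $H^2=H$, then $H_\nu^2\preceq H_\nu$ implies

$$\int_W\operatorname{tr}(H_\nu-H)^2\le\int_W\operatorname{tr}(H_\nu-2H_\nu H+H)\to0.\qquad\square$$

Let $\mathcal K_0$ be the set of $K\in\mathcal K$ for which $H_K(w)$ is an orthogonal projection almost everywhere. It contains all polytopes in $\mathcal K$. Indeed, for any polyhedron $K$ and almost every $w$, the matrix $H_K(w)$ is the projection onto the subspace orthogonal to the normals of the constraints active at $P_K(w)$.

**Lemma 2.2.** *The set $\mathcal K_0$ is a dense $G_\delta$ in $\mathcal K$. For $K\in\mathcal K_0$, $\rho>0$ and $0\le r\le n-1$,*

$$|\{w:\ 0<\operatorname{dist}(w,K)\le\rho,\ r_K(w)=r\}|=\kappa_{n-r}V_r(K)\rho^{n-r}. \tag{2.4}$$

*Proof.* By Lemma 2.1 and weak lower semicontinuity of the norm, the nonnegative functions $K\mapsto\int_{B(0,R)}\operatorname{tr}(H_K-H_K^2)$, $R\in\mathbb N$, are upper semicontinuous. Their common zero set $\mathcal K_0$ is therefore a $G_\delta$. It is dense because polytopes are.

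For $\lambda>0$, the Lipschitz mapping $w\mapsto P_K(w)+\lambda(w-P_K(w))$ takes the set in (1.5) bijectively onto the corresponding set with radius $\lambda\rho$. Its Jacobian is $\lambda^{n-r_K(w)}$ almost everywhere. Apply the area formula and compare powers of $\lambda$ with (1.5). □

## 3. An upper estimate

At points where $P_K$ is differentiable, put

$$\delta_K(w,t):=\max_{\|d\|\le1}\operatorname{dist}\big(P_K(w)+tH_K(w)d,\,K\big).$$

We estimate this quantity by smoothing with a logarithmic Laplace transform. The use of its Hessian to measure the size of sections is borrowed from the entropic barrier (see Bubeck and Eldan [4]).

**Proposition 3.1.** *There is a constant $c_n$, depending only on $n$, such that for every $K$, every ball $B(a,\rho)$ and all $t,M>0$,*

$$|\{w\in B(a,\rho):\ \delta_K(w,t)>Mt^2\}|\le c_n\rho^{n-1}/M. \tag{3.1}$$

*Proof.* Let $B:=B(a,2\rho)$, $\varepsilon:=\rho Mt^2$, and

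$$b(x):=\varepsilon\log\int_B\exp\big((\langle v,x\rangle-\Psi(v))/\varepsilon\big)\,dv .$$

Let $\mu_w$ be the probability measure on $B$ with density proportional to $\exp(-\Delta(\cdot,w)/\varepsilon)$. Its mean is $\nabla b(P_K(w))$, and its covariance matrix is $\Sigma(w)=\varepsilon\nabla^2b(P_K(w))$. The Lipschitz vector field $\nabla b\circ P_K-a$ has norm at most $2\rho$ and divergence $\varepsilon^{-1}\operatorname{tr}(\Sigma H_K)\ge0$. By the divergence theorem,

$$\int_B\operatorname{tr}(\Sigma(w)H_K(w))\,dw\le n\varepsilon|B|. \tag{3.2}$$

Fix $w\in B(a,\rho)$ at which $H=H_K(w)$ exists. Let $x:=P_K(w)$ and $h:=Hd$ with $\|d\|\le1$. The set $S:=\{v\in B:\Delta(v,w)\le\varepsilon\}$ is a convex body containing $w$. By convexity,

$$\{v\in B:\ \Delta(v,w)\le\lambda\varepsilon\}\subset w+\lambda(S-w),\qquad\lambda\ge1. \tag{3.3}$$

Hence $\int_B\exp(-\Delta(v,w)/\varepsilon)\,dv\le(1+n!)|S|$, and the density of $\mu_w$ on $S$ is at least $[3(1+n!)|S|]^{-1}$.

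Consider the affine function $g(v):=\langle v-\nabla b(x),h\rangle$. Let $|g|$ attain its maximum $m$ over $S$ at $v_0$. Then $|g|\ge m/2$ on $v_0+\frac14(S-v_0)\subset S$. Since $hh^{\mathsf T}\preceq H^2\preceq H$, we obtain

$$\frac{4^{-n-1}m^2}{3(1+n!)}\le\int g^2\,d\mu_w=\langle h,\Sigma(w)h\rangle\le\operatorname{tr}(\Sigma(w)H).$$

Also $|\langle v-w,h\rangle|=|g(v)-g(w)|\le2m$ on $S$. Thus, for a constant $c$ depending only on $n$,

$$\langle v-w,h\rangle^2\le c\operatorname{tr}(\Sigma(w)H),\qquad v\in S.$$

Suppose that

$$c\,t^2\operatorname{tr}(\Sigma(w)H)\le\varepsilon^2. \tag{3.4}$$

Then $t\langle v-w,h\rangle\le\varepsilon$ on $S$. By (3.3), $t\langle v-w,h\rangle\le\varepsilon+\Delta(v,w)$ on $B$. Take $v=w+\rho\theta$ with $\|\theta\|=1$. We have

$$\Delta(v,w)\le\langle P_K(v)-x,v-w\rangle\le\rho\big(\sigma(\theta,K)-\langle\theta,x\rangle\big).$$

Consequently $\langle\theta,x+th\rangle-\sigma(\theta,K)\le\varepsilon/\rho$ for all unit vectors $\theta$, that is, $\operatorname{dist}(x+th,K)\le Mt^2$. By (3.2), condition (3.4) fails on a set of measure at most $cn|B|/(\rho M)$. □

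**Theorem 3.1.** *Let $t_k>0$, $M_k>0$ and $\sum_k1/M_k<\infty$. Then for every closed convex $K$, almost every $w$, and all $h\in L_K(w)$,*

$$\lim_{k\to\infty}\frac{\operatorname{dist}(P_K(w)+t_kh,K)}{M_kt_k^2}=0.$$

*Proof.* For each $j\in\mathbb N$, apply (3.1) on $B(0,j)$ with $t=t_k$ and $M=M_k/j$, and use the Borel–Cantelli lemma. □

## 4. A polyhedral construction

In this section and the next we prove a converse of Theorem 3.1. Fix sequences such that

$$0<t_{k+1}\le t_k/2,\qquad M_k\ge1,\qquad\sum_k1/M_k=\infty. \tag{4.1}$$

After passing to a subsequence that still satisfies (4.1), we may and do assume that

$$t_{k+1}\le t_k/8,\qquad M_{k+1}t_{k+1}\le M_kt_k/8. \tag{4.2}$$

To see this, first pass to a residue class modulo $4$ on which the series diverges, so that $t_{k+1}\le t_k/16$. Then retain the indices $k$ with $2^{-k}M_k\le2^{-i}M_i$ for all $i<k$. These satisfy (4.2). If $k$ is discarded and $i$ is the last retained index before it, then $1/M_k<2^{i-k}/M_i$. Hence the series over the retained indices diverges.

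**Definition 4.1.** Let $\ell$ be a unit vector and $j\in\mathbb N$. A point $w$ is *$(\ell,j)$-rough* for $K$ if $H_K(w)$ exists and, for every $h\in L_K(w)$ with $\|h\|\le j$ and $|\langle\ell,h\rangle|\ge1/j$, there is $k\ge j$ such that

$$\operatorname{dist}(P_K(w)+t_kh,K)>jM_kt_k^2 .$$

The idea is easiest to describe in $\mathbb R^3$. We bend an edge of a polytope slightly and round it off. The rounded part consists of thin strips, each lying between much sharper ridges. A Cantor construction lets these strips carry almost all normal directions. We then cover each strip with small facets whose edges run obliquely to it. The extension of such an edge soon crosses a ridge, and then moves quickly away from the set.

The first lemma provides the rounding, in dual form.

**Lemma 4.1.** *Let $A,\beta,\lambda,\varepsilon>0$ and $j\in\mathbb N$. There exist a convex function $\gamma\in C^{1,1}(\mathbb R)$ and a countable family $\mathcal I$ of disjoint open intervals, covering almost all of $\mathbb R$, with the following properties.*

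(i) *$\gamma(0)=\gamma'(0)=0$, and on each $I\in\mathcal I$ the function $\gamma''$ equals a constant $c_I\in(0,\varepsilon]$.*

(ii) *For each $I\in\mathcal I$ there are $k\ge j$ and $\tau\in(0,\lambda]$ such that, for all $s\in I$ and both choices of sign,*

$$\beta\sqrt{c_I}\,t_k\tau-\big[\gamma(s\pm\tau)-\gamma(s)\mp\gamma'(s)\tau\big]\ge AM_kt_k^2. \tag{4.3}$$

*Proof.* Put $\delta:=\min\{1/3,\beta^2/(24A)\}$ and $\pi_k:=\delta/M_k$. Let $k_0\ge j$ be an integer to be chosen below.

Divide $\mathbb R$ into intervals of length $\lambda_{k_0}:=\lambda$, said to be of generation $k_0$. From each interval $J$ of generation $k$ remove the concentric open interval $I$ of length $\pi_k\lambda_k$. The two remaining intervals form generation $k+1$ and have length $\lambda_{k+1}\ge\lambda_k/3$. Let $\mathcal I$ be the family of removed intervals. Since $\sum\pi_k=\infty$, it covers almost all of $\mathbb R$.

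On the intervals removed from generation $k$ set

$$\gamma'':=c_k:=\Big(\frac{6AM_kt_k}{\beta\lambda_k}\Big)^2,$$

and integrate twice from $0$. By (4.2), $c_{k+1}\le c_k$ and $c_{k+1}\pi_{k+1}\le\frac12c_k\pi_k$. Since $M_kt_k\to0$, we can choose $k_0$ with $c_{k_0}\le\varepsilon$. This gives (i).

Let $I$ be removed from an interval $J$ of generation $k$, and take $\tau:=\lambda_k/3$. The first term of (4.3) equals $2AM_kt_k^2$. Since $I$ lies in the middle third of $J$, we have $s\pm\tau\in J$. The bracket in (4.3) is therefore at most

$$\tau\int_J\gamma''\le\tau\lambda_k\sum_{i\ge k}c_i\pi_i\le\tfrac23\lambda_k^2c_k\pi_k=\frac{24A^2\delta}{\beta^2}M_kt_k^2\le AM_kt_k^2.\qquad\square$$

Now let $r,m\ge1$ and $r+m+1=n$. Write points of $\mathbb R^n$ as $(\xi,\eta,\zeta)\in\mathbb R^r\times\mathbb R^m\times\mathbb R$. For a convex body $\Omega\subset\mathbb R^m$ define

$$E_\Omega:=\{(\xi,\eta,\zeta):\ \zeta\ge\sigma(\eta,\Omega)\},\qquad O_\Omega:=\{(\xi,sq,-s):\ \xi\in\mathbb R^r,\ q\in\operatorname{int}\Omega,\ s>0\}.$$

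On the open set $O_\Omega$, the metric projection onto $E_\Omega$ is the linear mapping $\Pi_0(\xi,\eta,\zeta):=(\xi,0,0)$.

**Lemma 4.2.** *Let $W\subset O_\Omega$ be compact, $\ell$ a unit vector, and $j\in\mathbb N$. There are polyhedra $E_\nu\to E_\Omega$ such that*

$$|\{w\in W:\ w\text{ is not }(\ell,j)\text{-rough for }E_\nu\}|\to0.$$

*Proof.* Rotate the $\xi$-coordinates so that $\Pi_0\ell$ lies on the $\xi_1$-axis. Choose $\lambda>0$ such that $B(q,2\lambda)\subset\operatorname{int}\Omega$ whenever $(\xi,sq,-s)\in W$. Put

$$Z:=\{\alpha=(a,q)\in\mathbb R^r\times\mathbb R^m:\ \|a\|\le1,\ q\in\Omega\},\qquad A:=2j\max_{\alpha\in Z}\|(\alpha,-1)\|.$$

For $\varepsilon>0$, take $\gamma$ and $\mathcal I$ from Lemma 4.1 with $\beta:=\sqrt\varepsilon/(2j)$. Define the strictly convex $C^{1,1}$ function

$$\psi(a,q):=\frac{\|a\|^2}{2\varepsilon}+\gamma(q_1)+\frac\varepsilon2\sum_{i=2}^mq_i^2 .$$

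Write $X=(\xi,\eta)$. For $Y\subset Z$ let

$$E^\varepsilon(Y):=\{(X,\zeta):\ \zeta\ge\langle\alpha,X\rangle-\psi(\alpha)\ \text{ for all }\alpha\in Y\}.$$

The set $E^\varepsilon:=E^\varepsilon(Z)$ is the epigraph of a function that differs from $\sigma(\eta,\Omega)$ by at most $\frac\varepsilon2(\|\xi\|^2+\max_{q\in\Omega}\|q\|^2)$. Hence $E^\varepsilon\to E_\Omega$ as $\varepsilon\downarrow0$.

*Step 1: Projections onto $E^\varepsilon$.* Let $\varepsilon$ be small. By uniform convergence of the projections, for every $w\in W$ the point $x:=P_{E^\varepsilon}(w)=(X,\zeta)$ satisfies

$$w-x=s(\alpha,-1),\qquad s>0,\quad\alpha=(a,q),\quad\|a\|<1,\quad B(q,\lambda)\subset\operatorname{int}\Omega.$$

The interior point $\alpha$ maximizes $\langle\cdot,X\rangle-\psi$ over $Z$. Therefore

$$X=\nabla\psi(\alpha),\qquad\zeta=\langle\alpha,X\rangle-\psi(\alpha). \tag{4.4}$$

Thus $w$ is the image of $(\alpha,s)$ under a locally Lipschitz mapping of $\mathbb R^n$ into itself. Such mappings preserve null sets. Hence, for almost every $w\in W$, the coordinate $q_1$ belongs to some $I\in\mathcal I$. Fix such a $w$ in Steps 2 and 3.

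*Step 2: Oblique directions leave $E^\varepsilon$ quickly.* Let $k$ and $\tau$ correspond to $I$ as in Lemma 4.1(ii). Suppose that

$$\langle h,w-x\rangle=0,\qquad|h_{\eta_1}|\ge\beta\sqrt{c_I}. \tag{4.5}$$

Obtain $\alpha'\in Z$ from $\alpha$ by replacing $q_1$ with $q_1\pm\tau$, where the sign is that of $h_{\eta_1}$. By (4.4) and (4.5), the point $x+t_kh$ violates the constraint indexed by $\alpha'$ by the amount

$$t_k\tau|h_{\eta_1}|-\big[\gamma(q_1\pm\tau)-\gamma(q_1)\mp\gamma'(q_1)\tau\big]\ge AM_kt_k^2 .$$

Dividing by $\|(\alpha',-1)\|$, we get

$$\operatorname{dist}(x+t_kh,E^\varepsilon)\ge2jM_kt_k^2. \tag{4.6}$$

*Step 3: Polyhedra with oblique faces.* Let $a^i$ and $q^i$ denote the coordinate vectors of the $(a,q)$-space. On the slab $q_1\in I$ the function $\psi$ is quadratic. The vectors

$$b^\pm:=\frac{\sqrt\varepsilon\,a^1\pm c_I^{-1/2}q^1}{\sqrt2},\qquad\sqrt\varepsilon\,a^i\ \ (2\le i\le r),\qquad\varepsilon^{-1/2}q^i\ \ (2\le i\le m) \tag{4.7}$$

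form an orthonormal basis for the scalar product given by its Hessian. Let $\Lambda_I$ be the lattice they generate. Do this for every interval of $\mathcal I=\{I_1,I_2,\dots\}$, and put

$$Y_\nu:=\bigcup_{i\le\nu}\{(a,q)\in Z\cap\nu^{-1}\Lambda_{I_i}:\ q_1\in I_i\}.$$

These finite sets converge to $Z$ in the Hausdorff metric. Hence the polyhedra $E^\varepsilon_\nu:=E^\varepsilon(Y_\nu)$ converge to $E^\varepsilon$, and $x_\nu=(X_\nu,\zeta_\nu):=P_{E^\varepsilon_\nu}(w)$ tends to $x$. After excluding a null set of points $w$, the matrix $H_\nu:=H_{E^\varepsilon_\nu}(w)$ is, for all $\nu$, the orthogonal projection onto

$$L_\nu=\{h:\ h_\zeta=\langle\alpha',h_X\rangle\ \text{ for all }\alpha'\in Y_\nu\text{ active at }x_\nu\}.$$

For large $\nu$ the active indices are the maximizers of $\langle\cdot,X_\nu\rangle-\psi$ over $Y_\nu$. By strict convexity they tend to $\alpha$. In a fixed neighborhood of $\alpha$, the function $\psi$ is quadratic and $Y_\nu$ eventually coincides with $\nu^{-1}\Lambda_I$. So for large $\nu$ the active indices are the points of this lattice nearest to a certain point, in the Hessian metric. Since the basis (4.7) is orthonormal, they are the vertices of a face of a lattice cube. Consequently there is a subset $\mathcal B$ of (4.7) such that $h\mapsto h_X$ maps $L_\nu$ onto the Euclidean orthogonal complement $\mathcal B^\perp$.

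Suppose that

$$\|H_\nu-\Pi_0\|<1/(2j^2). \tag{4.8}$$

Then $L_\nu$ contains no nonzero vector with $h_\xi=0$. It follows that $\mathcal B$ contains $b^+$ or $b^-$, since otherwise $\mathcal B^\perp$ would contain the $\eta_1$-axis. Therefore

$$|h_{\eta_1}|=\sqrt{\varepsilon c_I}\,|h_{\xi_1}|\quad\text{for all }h\in L_\nu.$$

If also $\|h\|\le j$ and $|\langle\ell,h\rangle|\ge1/j$, then (4.8) gives $|h_{\xi_1}|\ge|\langle\ell,\Pi_0h\rangle|\ge1/(2j)$. Thus $|h_{\eta_1}|\ge\beta\sqrt{c_I}$.

Assume that, for infinitely many $\nu$, (4.8) holds and $w$ is not $(\ell,j)$-rough for $E^\varepsilon_\nu$. Choose vectors $h_\nu\in L_\nu$ violating Definition 4.1, and let $h$ be a limit point. Then $h$ satisfies (4.5), and $\operatorname{dist}(x+t_kh,E^\varepsilon)\le jM_kt_k^2$. This contradicts (4.6).

*Step 4: Conclusion.* By Step 3 and dominated convergence, for fixed small $\varepsilon$ the set of $w\in W$ that satisfy (4.8) but are not rough for $E^\varepsilon_\nu$ has measure tending to $0$ as $\nu\to\infty$. Take $\varepsilon_i\downarrow0$. Choose $\nu_i$ so large that this measure is below $1/i$ and $E_i:=E^{\varepsilon_i}_{\nu_i}\to E_\Omega$. By Lemma 2.1, $H_{E_i}\to\Pi_0$ in $L^2(W)$. Hence the measure of the set where (4.8) fails for $E_i$ also tends to $0$. □

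## 5. Typical convex bodies

Fix $n\ge3$, $1\le r\le n-2$, a unit vector $\ell$, and $j,R\in\mathbb N$. For $K\in\mathcal K_0$ define

$$\vartheta(K):=|\{w\in B(0,R):\ r_K(w)=r,\ w\text{ is not }(\ell,j)\text{-rough for }K\}|.$$

The condition in braces depends only on the triple $(K,P_K(w),H_K(w))$. Among triples whose last entry is an orthogonal projection it is a closed condition, because the rank is locally constant and the vectors $h$ in Definition 4.1 range over a compact set. In particular, the set is measurable.

**Lemma 5.1.** *The function $\vartheta$ is upper semicontinuous on $\mathcal K_0$. For every $\varepsilon>0$, the set $\{\vartheta<\varepsilon\}$ is dense in $\mathcal K_0$.*

*Proof.* If $K_\nu\to K$ in $\mathcal K_0$, then by Lemma 2.1 every subsequence has a further subsequence along which $H_{K_\nu}\to H_K$ almost everywhere. The closedness just noted and Fatou's lemma give $\limsup\vartheta(K_\nu)\le\vartheta(K)$.

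For density it suffices to approximate a polytope $K\in\mathcal K$. Let $\Gamma$ range over its $r$-dimensional faces, and let $N_\Gamma$ be their normal cones. Up to a null set, $\{r_K=r\}$ is the union of the open sets $\operatorname{ri}\Gamma+\operatorname{ri}N_\Gamma$. Choose compact subsets $W_\Gamma$ of these sets that cover $\{r_K=r\}\cap B(0,R)$ except for measure less than $\varepsilon/3$.

Each $N_\Gamma$ is a pointed cone of dimension $n-r$. Hence there are orthonormal coordinates $(\xi,\eta,\zeta)$, depending on $\Gamma$, in which the affine hull of $\Gamma$ is the $\xi$-space and

$$N_\Gamma=\{(0,sq,-s):\ s\ge0,\ q\in\Omega^+\}$$

for a convex body $\Omega^+\subset\mathbb R^{n-1-r}$. We have $K\subset E_{\Omega^+}$, and the two sets coincide near $\operatorname{ri}\Gamma$. Choose a convex body $\Omega\subset\operatorname{int}\Omega^+$ with $W_\Gamma\subset O_\Omega$. Write $E_\Gamma:=E_\Omega$, and let $g_\Gamma$ be the unit vector of the $\zeta$-axis. Since $\sigma(\eta,\Omega)<\sigma(\eta,\Omega^+)$ for $\eta\ne0$,

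$$K\subset E_\Gamma,\qquad K\setminus\Gamma\subset\operatorname{int}E_\Gamma. \tag{5.1}$$

The sets $K^\delta:=K\cap\bigcap_\Gamma(E_\Gamma+\delta g_\Gamma)$ converge to $K$ as $\delta\downarrow0$. Fix a small $\delta>0$. Then $W_\Gamma-\delta g_\Gamma\subset O_\Omega$. For $w$ in a compact neighborhood of $W_\Gamma$, the projection of $w$ onto $E_\Gamma+\delta g_\Gamma$ is $P_K(w)+\delta g_\Gamma$. This point is interior to $K$. By (5.1) it is also interior to $E_{\Gamma'}+\delta g_{\Gamma'}$ for every other $r$-face $\Gamma'$.

Apply Lemma 4.2 to $W_\Gamma-\delta g_\Gamma$ and translate back. We get polyhedra $E_{\Gamma,\nu}\to E_\Gamma+\delta g_\Gamma$ for which the nonrough points of $W_\Gamma$ have measure tending to $0$. The polytopes

$$K_\nu:=K\cap\bigcap_\Gamma E_{\Gamma,\nu}$$

converge to $K^\delta$, since $K^\delta$ has nonempty interior.

For large $\nu$ and $w$ near $W_\Gamma$, the projection of $w$ onto $E_{\Gamma,\nu}$ lies in $K_\nu$, and hence equals $P_{K_\nu}(w)$. Since $K_\nu\subset E_{\Gamma,\nu}$, a point of $W_\Gamma$ that is rough for $E_{\Gamma,\nu}$ is rough for $K_\nu$. Thus, for large $\nu$, the points of $\bigcup_\Gamma W_\Gamma$ that are not rough for $K_\nu$ have measure less than $\varepsilon/3$.

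Finally, $K_\nu$ is as close to $K$ as we wish if $\delta$ is small and $\nu$ is large. By Lemma 2.1, the set $\{r_{K_\nu}\ne r_K\}\cap B(0,R)$ then has measure less than $\varepsilon/3$. Therefore $\vartheta(K_\nu)<\varepsilon$. □

This gives the converse of Theorem 3.1.

**Theorem 5.1.** *Let $n\ge3$, and let $t_k$ and $M_k$ satisfy (4.1). Then most convex bodies $K$ belong to $\mathcal K_0$ and have the following property. For almost every $w$ with $1\le r_K(w)\le n-2$, and every nonzero $h\in L_K(w)$,*

$$\limsup_{k\to\infty}\frac{\operatorname{dist}(P_K(w)+t_kh,K)}{M_kt_k^2}=\infty. \tag{5.2}$$

*Proof.* By Lemma 5.1, the zero set of $\vartheta$ is a dense $G_\delta$ in the Baire space $\mathcal K_0$. Intersect these sets over all $r,j,R$ and the $n$ coordinate vectors $\ell$. By Lemma 2.2, the intersection is a dense $G_\delta$ in $\mathcal K$.

For $K$ in this set, almost every $w$ with $1\le r_K(w)\le n-2$ is $(\ell,j)$-rough for all these $\ell$ and all $j$. Given $h\ne0$, choose $\ell$ with $\langle\ell,h\rangle\ne0$. Definition 4.1 applies to $h$ for all large $j$, which proves (5.2). □

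## 6. Derivatives of solutions

We return to (1.1). Consider the normal map (Robinson [10])

$$U(w):=w-P_K(w)-F(P_K(w)).$$

It is a bijection of $\mathbb R^n$, with inverse $u\mapsto\bar x(u)+F(\bar x(u))+u$, and $\bar x=P_K\circ U^{-1}$. Both $U$ and $U^{-1}$ are locally Lipschitz, so they preserve null sets.

Let $H=H_K(w)$ exist, and put $u=U(w)$ and $x=P_K(w)$. Then $DU(w)=I-H-\nabla F(x)H$ is invertible, because $U^{-1}$ is locally Lipschitz. Hence

$$D\bar x(u)=H\,DU(w)^{-1},\qquad\operatorname{range}D\bar x(u)=L_K(w). \tag{6.1}$$

Moreover, $F(x)+u=w-x$. By (2.3), the inclusion $\nabla F(x)d+p\in\frac12\partial\chi(d)$ means that $d=Hv$ and $DU(w)v=p$ for some $v$. Thus (1.4), with $\chi$ in place of $\phi$, has the unique solution $d=D\bar x(u)p$.

Denote by $\mathcal E(K,F)$ the set of $u$ at which $\bar x$ is differentiable and $1\le\operatorname{rank}D\bar x(u)\le n-2$.

**Theorem 6.1.** *Let $F$ range over the $C^1$ mappings for which $-F$ is strongly monotone.*

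(i) *For every closed convex $K$, every $F$, and almost every $u\notin\mathcal E(K,F)$, the vector $D\bar x(u)p$ is the unique solution of (1.4) for all $p$. If $n\le2$, this holds for almost every $u\in\mathbb R^n$.*

(ii) *If $n\ge3$, then most convex bodies $K$ have the following property for every $F$. The set $\mathcal E(K,F)$ has positive measure, and at almost all of its points $\phi=I_{\{0\}}$. At these points (1.4) has only the solution $d=0$ for every $p$, although $D\bar x(u)\ne0$.*

(iii) *For the bodies in* (ii) *and $F(x)=-x$, the set of $u$ with $\operatorname{dist}(u,K)\le\rho$ at which $DP_K(u)p$ violates (1.4) for some $p$ has measure*

$$\sum_{r=1}^{n-2}\kappa_{n-r}V_r(K)\rho^{n-r}.$$

*Proof.* The boundary of $K$ is a null set, and $\phi=\chi=0$ for $w\in\operatorname{int}K$. For $w\notin K$ we have $r_K(w)\le n-1$. So (i) follows from Proposition 2.1 and the preceding discussion.

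For (ii), apply Theorem 5.1 with $t_k=2^{-k}$ and $M_k=1$. By (2.4) and (6.1), the set $\mathcal E(K,F)$ has positive measure. Consider a point $u=U(w)$ of this set at which (5.2) holds; almost all of its points are of this kind. If $T_K^2(x,h)\ne\varnothing$, then $\operatorname{dist}(x+th,K)=O(t^2)$. Hence $\phi(h)=+\infty$ for every nonzero $h\in L_K(w)$. For $h\notin L_K(w)$, Proposition 2.1 gives $\phi(h)\ge\chi(h)=+\infty$. Thus $\phi=I_{\{0\}}$.

For $F(x)=-x$ the mapping $U$ is the identity. So (iii) follows from (i), (ii) and (2.4). □

**Theorem 6.2.** *Let $F$ be as in Theorem 6.1, let $\omega:(0,1]\to[1,\infty)$ be nonincreasing, and put*

$$Q(u,p):=\limsup_{t\downarrow0}\frac{\operatorname{dist}(\bar x(u)+tD\bar x(u)p,\,K)}{t^2\omega(t)} .$$

(i) *If $\int_0^1dt/(t\omega(t))<\infty$, then for every closed convex $K$ and almost every $u$, we have $Q(u,p)=0$ for all $p$.*

(ii) *If the integral diverges and $n\ge3$, then for most convex bodies $K$ the set $\mathcal E(K,F)$ has positive measure, and for almost every $u$ in it, $Q(u,p)=\infty$ whenever $D\bar x(u)p\ne0$. The set of such bodies can be chosen to depend on $\omega$ but not on $F$.*

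*Proof.* Take $t_k:=2^{-k}$ and $M_k:=\omega(t_k)$. By monotonicity, the integral converges if and only if $\sum1/M_k$ does. Assertion (ii) follows from Theorem 5.1, (2.4) and (6.1).

For $x\in K$, the function $t\mapsto\operatorname{dist}(x+th,K)$ is nonnegative, convex and zero at $0$. So it is nondecreasing for $t\ge0$. For $t\in[t_{k+1},t_k]$ this gives

$$\frac{\operatorname{dist}(x+th,K)}{t^2\omega(t)}\le4\,\frac{\operatorname{dist}(x+t_kh,K)}{M_kt_k^2}.$$

Assertion (i) now follows from Theorem 3.1 and (6.1). □

**Remark 6.1.** Theorem 6.1 shows that, for $n\ge3$, second order regularity cannot be omitted from Theorem 4.2 or Corollary 4.1 of Shapiro [16], even for almost all parameters. The bodies involved can be taken strictly convex with $C^1$ boundary, since most convex bodies are (Schneider [13, Theorem 2.7.1]). At the points in question the true curvature term is $\chi=I_{L_K(w)}$. So in the directions in which the solution moves, the true curvature term is $0$ and the sigma term is $+\infty$. In these directions $K$ is also not parabolically derivable in the sense of [9].

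**Remark 6.2.** The failure persists if (1.2) is required only along a sequence $t_k\downarrow0$ fixed in advance. To see this, apply Theorem 5.1 to a subsequence satisfying (4.1) with $M_k=1$.

The situation is different if the sequence may depend on the point. By (3.1) and Fatou's lemma, $\liminf_{t\downarrow0}\delta_K(w,t)/t^2<\infty$ almost everywhere. Hence the *outer* second order tangent sets (Bonnans and Shapiro [3, §3.2.1]) are nonempty for almost every $w$ and all $h\in L_K(w)$. Theorem 6.1 concerns the inner sets used in [16], and makes no claim about a sigma term built from the outer ones.
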